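\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pb}{\overline{\Phi}}
\allowdisplaybreaks

\begin{document}

\title{On strict sub-Gaussianity and exact Gaussian tails\\ for weighted sums of bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

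\begin{abstract}
For a bounded, non-constant random variable $X$, let $T_X(t)$ be the supremum of the tail probability at $t$ over all weighted sums of centered independent copies of $X$ whose weights have Euclidean norm one. We determine the laws for which $T_X$ \emph{equals} the Gaussian tail of the same variance beyond some threshold, which depends on the law. Two conditions are together necessary and sufficient. First, $X$ is strictly sub-Gaussian, with strict inequality away from the origin. Second, its characteristic function $f$ satisfies $\liminf_{u\to\infty}u^{2/(m-3)}(1-|f(u)|)>0$, where $m$ is the order of the first nonzero cumulant after the variance. For a law with three atoms that meets the first condition, the second says that the ratio of the two gaps is badly approximable. For every bounded law, we also compute the upper limit of the ratio of $T_X$ to the Gaussian tail with the optimal proxy variance. Finally, if $f$ has power decay and the optimal proxy variance is attained at a single point, which is nonzero and non-degenerate, then equal weights are exactly extremal for all large $t$. The first and last results cover the symmetric and asymmetric beta distributions, respectively.
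\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $X$ is a bounded, non-constant random variable with mean $\mu$, variance $\sigma^2=\Var[X]$, cumulants $\kappa_j$ and characteristic function $f$. Put
\[
\K(\lambda)=\ln\E[\e^{\lambda(X-\mu)}],\qquad h(\lambda)=\frac{2}{\lambda^2}\K(\lambda),\qquad h(0)=\sigma^2 .
\]
The \textbf{optimal proxy variance} is $\sigma_\opt^2=\max_\R h$, and $X$ is \textit{strictly} sub-Gaussian when $\sigma_\opt^2=\sigma^2$. The function $h$ is positive and analytic, and it tends to zero at infinity. Its set of maximizers, denoted by $\Lambda$, is therefore finite and nonempty.

\citet{AMN} studied these notions through the variations of $h$, and asked how the optimal proxy variance and strict sub-Gaussianity can be characterized. The value of $\sigma_\opt^2$ is known for several families \citep{KS,BK,MA,AMA}. Sufficient conditions for strict sub-Gaussianity, in terms of the zeros of $f$, are given by \citet{BCG}, who describe the characterization of the class as an open problem.

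The main use of a proxy variance is to bound the tails of sums. Let $X_1,X_2,\dots$ be independent copies of $X$, and define
\[
S_a=\sum_{i=1}^n a_i(X_i-\mu),\qquad
T_X(t)=\sup\Big\{\P[S_a\ge t]:\ n\ge1,\ \sum_{i=1}^n a_i^2=1\Big\}.
\]
Write $\varphi$, $\Phi$ and $\Pb=1-\Phi$ for the density, distribution function and tail of a standard Gaussian variable $G$. The central limit theorem and Markov's inequality give
\begin{equation}\label{eq:gap}
\Pb(t/\sigma)\le T_X(t)\le \exp\big(-t^2/2\sigma_\opt^2\big),\qquad t\ge0 .
\end{equation}
This paper asks what lies between the two sides. More precisely, (a) when is the Gaussian tail itself, with no constant in front, an upper bound for all weighted sums, and (b) how large is $T_X$ in general, and which weights attain it?

These questions go back to \citet{Efron}, for Rademacher variables. In that case $T_X(t)\le C\,\Pb(t)$ by \citet{P94}, the best $C$ was found by \citet{BD}, and $T_X(t)/\Pb(t)\to1$ by \citet{P12}. For uniform variables, \citet{HTW} found the best constant, $1.345\ldots$, and conjectured that it can be replaced by one beyond an explicit threshold. For general bounded summands, factors of order $1/t$ were restored in exponential bounds by \citet{Tal} and \citet{FGL}. In the context of strict sub-Gaussianity, the closest result is that of \citet{BG}, who characterize when the densities of equally weighted sums are at most $(1+o(1))\varphi$ as $n\to\infty$.

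Our main result answers question (a) for all bounded laws and large $t$. Let $m$ be the least integer $m\ge3$ with $\kappa_m\ne0$. It exists because $\K$ is not quadratic.

\begin{theorem}[Exact Gaussian tails]\label{th:exact}
For a bounded, non-constant $X$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a $t_0$ such that $\P[S_a\ge t]\le\Pb(t/\sigma)$ for all $t\ge t_0$, all $n$ and all unit vectors $a\in\R^n$. That is, $T_X(t)=\Pb(t/\sigma)$ for $t\ge t_0$.
\item[(ii)] There is a $t_0$ such that the same inequality holds for all $t\ge t_0$, all $n$ and the two vectors $a=\pm(1,\dots,1)/\sqrt n$.
\item[(iii)] The law of $X$ satisfies
\begin{equation}\label{eq:S}
h(\lambda)<\sigma^2\quad\text{for all }\lambda\ne0,\tag{S}
\end{equation}
which forces $m$ to be even, and
\begin{equation}\label{eq:D}
\liminf_{u\to\infty}\ u^{2/(m-3)}\big(1-|f(u)|\big)>0 .\tag{D}
\end{equation}
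\end{itemize}
\end{theorem}

Condition \eqref{eq:D} holds whenever $\limsup_{u\to\infty}|f(u)|<1$, and in particular when the law has an absolutely continuous component. For such laws, an inequality on the moment generating function of one summand is thus equivalent to a lossless comparison of far tails for all weighted sums. Condition \eqref{eq:D} fails for lattice laws. Between these cases, the answer depends on arithmetic. For instance, a law with three atoms that satisfies \eqref{eq:S} has property (i) if and only if the ratio of its gaps is badly approximable (Proposition~\ref{prop:three}).

We turn to question (b). Let $d$ be the largest positive number such that $X$ takes its values in a translate of $d\mathbb Z$, and put $d=0$ if there is none. Set $B(\ell)=\ell/(1-\e^{-\ell})$ and $B(0)=1$.

\begin{theorem}[The sharp asymptotic constant]\label{th:constant}
For every bounded, non-constant $X$,
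\[
\limsup_{t\to\infty}\frac{T_X(t)}{\Pb(t/\sigma_\opt)}=C_X:=\max_{\lambda\in\Lambda}\frac{\sigma_\opt\,B(|\lambda|d)}{\sqrt{\K''(\lambda)}} .
\]
The upper limit is a limit if $d=0$ or $\Lambda=\{0\}$.
\end{theorem}

Under \eqref{eq:S} we have $C_X=1$. This extends the limit found by \citet{P12}, though not his explicit error term, from Rademacher variables to all bounded laws satisfying \eqref{eq:S}. Together, the two theorems characterize strict sub-Gaussianity in terms of tails.

\begin{corollary}\label{cor:strict}
Let $X$ be bounded and non-constant, and let $U$ be uniform on $[-1,1]$ and independent of $X$. The following are equivalent:
\begin{itemize}
\item[(1)] $X$ is strictly sub-Gaussian;
\item[(2)] there is a $C$ such that $T_X(t)\le C\,\Pb(t/\sigma)$ for all $t$;
\item[(3)] for every $\eta>0$, the variable $X+\eta U$ has property (i) of Theorem~\ref{th:exact}.
\end{itemize}
\end{corollary}

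When the maximum of $h$ is away from zero, the extremal weights can also be found exactly, under regularity assumptions.

\begin{theorem}[Equal weights]\label{th:equal}
Let $X$ be bounded, with $|f(u)|=O(|u|^{-\gamma})$ for some $\gamma>0$. Assume that $\Lambda=\{\lambda_0\}$, where $\lambda_0\neq0$ and $h''(\lambda_0)<0$. Then, for all large $t$, the supremum defining $T_X(t)$ is attained. Every maximizing vector has all of its $n$ nonzero entries equal to $\operatorname{sgn}(\lambda_0)/\sqrt n$, and $n\sim t^2/(\lambda_0^2\sigma_\opt^4)$.
\end{theorem}

The thresholds in Theorems~\ref{th:exact} and~\ref{th:equal} depend on the law of $X$, and we do not compute them.

The proofs start from an exponential tilt with parameter $t$, which is the choice made by \citet{P12}. The main step is to bound the error of the Gaussian approximation after tilting by the amount that $S_a$ loses in the sub-Gaussian inequality, uniformly over all weights. The link between conditions like \eqref{eq:D} and rates in the central limit theorem was established by \citet{Bob}, for equal weights and up to logarithmic factors. An exact equivalence leaves no room for such factors, so we use different arguments in both directions.

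Section~\ref{sec:proxy} proves Theorem~\ref{th:constant}. Section~\ref{sec:exact} proves Theorem~\ref{th:exact} and Corollary~\ref{cor:strict}, and Section~\ref{sec:equal} proves Theorem~\ref{th:equal}. Standard distributions are treated in Section~\ref{sec:examples}. Two technical proofs are given in Appendix~\ref{sec:appendix}.

\section{The optimal proxy variance and the largest tail}\label{sec:proxy}

\subsection{Tilting}

We normalize $X$ so that $\mu=0$ and $\sigma_\opt=1$, fix $b$ with $|X|\le b$, and discard zero weights. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $t$, $n$ or $a$. We write $Z_n=(X_1+\dots+X_n)/\sqrt n$, and
\[
A(\lambda)=\frac{\lambda^2}{2}-\K(\lambda)\ge0,\qquad \psi(y)=\e^{-y}\mathbf 1_{\{y\ge0\}} .
\]
Given $t>0$ and a unit vector $a$, put
\[
\lambda_i=ta_i,\qquad \cE=\sum_i A(\lambda_i),
\]
so that $\E[\e^{tS_a}]=\e^{t^2/2-\cE}$. Let $\Q$ have density proportional to $\e^{tS_a}$ with respect to $\P$. Then
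\begin{equation}\label{eq:tilt}
\P[S_a\ge t]=\e^{-t^2/2-\cE}R,\qquad R=\E_\Q\big[\psi\big(t(S_a-t)\big)\big]\le 1 .
\end{equation}
Under $\Q$ the $X_i$ are independent, with means $\K'(\lambda_i)$, variances $\K''(\lambda_i)\le b^2$ and characteristic functions $f_{\lambda_i}$, where $f_\lambda(u)=\E[\e^{(\lambda+\ii u)X}]/\E[\e^{\lambda X}]$. Define
\[
\omega(u)=1-|f(u)|^2=\tfrac12\,\E\big[|\e^{\ii u(X_1-X_2)}-1|^2\big].
\]
The same formula holds for a tilted law, whose density with respect to the original one is at least $\e^{-2b|\lambda|}$. Hence
\begin{equation}\label{eq:omega}
|f_\lambda(u)|\le\exp\big(-\tfrac12\e^{-4b|\lambda|}\omega(u)\big).
\end{equation}
Also, $\omega(u)\ge cu^2$ on each compact subinterval of $(-2\pi/d,2\pi/d)$, this interval being $\R$ if $d=0$.

\subsection{Proof of Theorem~\ref{th:constant}}

The lower bound is a version of the theorem of \citet{BR}.

\begin{lemma}\label{lem:lower}
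Let $\lambda_0\in\Lambda$ be positive. Let $n\to\infty$ with $t\sqrt n-n\lambda_0=O(1)$. If $d>0$, assume that $t\sqrt n$ lies in the translate of $d\mathbb Z$ that carries $X_1+\dots+X_n$. Then
\[
\frac{\P[Z_n\ge t]}{\Pb(t)}\longrightarrow\frac{B(\lambda_0d)}{\sqrt{\K''(\lambda_0)}} .
\]
\end{lemma}

\begin{proof}
We have $\K(\lambda_0)=\lambda_0^2/2$ and $\K'(\lambda_0)=\lambda_0$. Put $x=t\sqrt n$, and tilt each summand by $\lambda_0$. This gives
\[
\P[Z_n\ge t]=\e^{n\lambda_0^2/2-\lambda_0x}\,\E_{\lambda_0}\big[\psi\big(\lambda_0(X_1+\dots+X_n-x)\big)\big].
\]
The exponent equals $-t^2/2+(x-n\lambda_0)^2/2n=-t^2/2+o(1)$. Put $s_n=\sqrt{2\pi n\K''(\lambda_0)}$. We use the local limit theorems of Gnedenko for $d>0$ \citep[Chapter VII]{Petrov} and of \citet{Stone} for $d=0$. Within bounded distance of the tilted mean $n\lambda_0$, a lattice point has mass $(d+o(1))/s_n$ in the first case, and an interval of fixed length $L$ has mass $(L+o(1))/s_n$ in the second. In both cases, unit intervals have mass $O(1/s_n)$, uniformly in their position. By dominated convergence, the last expectation is equivalent to $B(\lambda_0d)/(\lambda_0s_n)$. Since $\lambda_0\sqrt n\sim t$ and $\Pb(t)\sim\varphi(t)/t$, the lemma follows.
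\end{proof}

For the upper bound we use the majorants of \citet{GV}; see also \citet[Section III.5]{Kor}. For each $\ell>0$, there is a continuous integrable function $\Psi_\ell\ge\psi$ with integral $B(\ell)$, whose Fourier transform $\int\Psi_\ell(y)\e^{-\ii sy}\,dy$ vanishes for $|s|\ge2\pi/\ell$.

\begin{lemma}\label{lem:upper}
As $t\to\infty$, uniformly over all unit vectors $a$,
\[
\frac{\P[S_a\ge t]}{\Pb(t)}\le C_X\,\e^{-\cE}+o(1).
\]
\end{lemma}

\begin{proof}
If $\cE>2\ln t$, the ratio is $O(1/t)$ by \eqref{eq:tilt}. It therefore suffices to show that any sequence of pairs $(t,a)$ with $t\to\infty$ and $\cE\le2\ln t$ has a subsequence along which $\limsup\sqrt{2\pi}\,tR\le C_X$.

Following \citet{P12}, consider the probability measure $\rho=\sum_ia_i^2\delta_{\lambda_i}$. We have $\int(1-h)\,d\rho=2\cE/t^2\to0$, and $1-h$ is bounded away from zero outside each neighborhood of $\Lambda$. Along a subsequence, $\rho$ thus converges weakly to a probability measure $\rho_\infty$ on $\Lambda$. The variance of $S_a$ under $\Q$ is $\int\K''\,d\rho$, and it tends to $v=\int\K''\,d\rho_\infty$. Choose an atom $\lambda_0$ of $\rho_\infty$ with $\K''(\lambda_0)\le v$.

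Let $g$ be the characteristic function of $S_a-\E_\Q[S_a]$ under $\Q$. Since $A(\lambda_i)\le2\ln t$, we have $\max_i|a_i|=O(\sqrt{\ln t}/t)$. Lindeberg's theorem then gives $g(s)\to\e^{-vs^2/2}$.

Fix $\ell>|\lambda_0|d$, and a bounded neighborhood $V$ of $\lambda_0$ with $d\sup_{V}|\lambda|<\ell$. For $\lambda_i\in V$ and $|s|\le2\pi t/\ell$, the numbers $a_is$ stay in a compact subinterval of $(-2\pi/d,2\pi/d)$. By \eqref{eq:omega}, $|g(s)|\le\e^{-c\rho(V)s^2}$ in this range of $s$, and $\liminf\rho(V)>0$. The Fourier transform of $\Psi_\ell$ is bounded in modulus by $B(\ell)$. Fourier inversion and dominated convergence now give
\[
\sqrt{2\pi}\,tR\le\sqrt{2\pi}\,t\,\E_\Q\big[\Psi_\ell\big(t(S_a-t)\big)\big]
\le\frac{B(\ell)}{\sqrt{2\pi}}\int_{|s|\le2\pi t/\ell}|g(s)|\,ds\longrightarrow\frac{B(\ell)}{\sqrt v}.
\]
It remains to let $\ell$ decrease to $|\lambda_0|d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
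Lemma~\ref{lem:upper} gives the upper bound. Let $\lambda_0$ attain the maximum defining $C_X$. If $\lambda_0=0$, then $\sigma=\sigma_\opt$ and $C_X=1$, and \eqref{eq:gap} gives the lower bound for every $t$. Otherwise we may assume $\lambda_0>0$, since $T_{-X}=T_X$. If $d=0$, Lemma~\ref{lem:lower} applies to all large $t$, with $n=\lfloor t^2/\lambda_0^2\rfloor$. If $d>0$, it applies along a sequence $t\to\infty$.
\end{proof}

\section{On exact Gaussian tails}\label{sec:exact}

Here we normalize $X$ so that $\mu=0$ and $\sigma=1$. Under \eqref{eq:S}, this agrees with Section~\ref{sec:proxy}. The implication (i)$\Rightarrow$(ii) of Theorem~\ref{th:exact} is trivial.

\subsection{The two conditions are sufficient\ldots}

Assume \eqref{eq:S}. Then $A>0$ away from zero, and $A(\lambda)\sim-\kappa_m\lambda^m/m!$ at zero, so that $m$ is even and $\kappa_m<0$. Since $\K'$ is bounded, we obtain, on all of $\R$,
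\begin{equation}\label{eq:A}
A(\lambda)\ge c\lambda^2q(\lambda),\qquad |A'(\lambda)|\le C|\lambda|q(\lambda),\qquad\text{where } q(\lambda)=\min(1,|\lambda|^{m-2}).
\end{equation}
Define
\[
\varepsilon=\sum_ia_i^2q(\lambda_i),\qquad \delta=t-\E_\Q[S_a]=\sum_ia_iA'(\lambda_i).
\]
By \eqref{eq:A},
\begin{equation}\label{eq:eps}
\cE\ge ct^2\varepsilon,\qquad|\delta|\le Ct\varepsilon .
\end{equation}
The same number $\varepsilon$ controls the Gaussian approximation under $\Q$.

\begin{proposition}[Gaussian approximation after tilting]\label{prop:BE}
Assume \eqref{eq:S} and \eqref{eq:D}. For all $t\ge1$ and all unit vectors $a$,
\[
\sup_{x\in\R}\big|\Q\big[S_a-\E_\Q[S_a]\le x\big]-\Phi(x)\big|\le C\varepsilon .
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{sec:proof-BE}.
\end{proof}

This yields an expansion of the tail that needs no upper restriction on $t$ and no condition on the weights.

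\begin{proposition}[Uniform expansion of the tail]\label{prop:expansion}
Assume \eqref{eq:S} and \eqref{eq:D}. There is a $C_1$ such that, for all $t\ge1$ and all unit vectors $a$,
\[
\left|\frac{\P[S_a\ge t]}{\Pb(t)\,\e^{-\cE}}-1\right|\le\frac{C_1\cE}{t}.
\]
\end{proposition}

\begin{proof}
Put $Y=S_a-\E_\Q[S_a]$, so that $R=\E_\Q[\psi(t(Y-\delta))]$. The function $\psi=\int_0^\infty\e^{-r}\mathbf 1_{[0,r]}\,dr$ is an average of indicators of intervals. By Proposition~\ref{prop:BE}, we therefore have $|R-H(\delta)|\le C\varepsilon$, where
\[
H(\delta)=\E\big[\psi\big(t(G-\delta)\big)\big]=\int_0^\infty\e^{-ty}\varphi(y+\delta)\,dy .
\]
Moreover, $|H(\delta)-H(0)|\le|\delta|\sup|\varphi'|/t\le C\varepsilon$ by \eqref{eq:eps}. For $t\ge1$ we have $H(0)=\e^{t^2/2}\Pb(t)\ge c/t$. Hence
\[
|R/H(0)-1|\le Ct\varepsilon\le C_1\cE/t,
\]
which is the claim, by \eqref{eq:tilt}.
\end{proof}

In particular, for $t\ge1$,
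\[
\P[S_a\ge t]\le\Pb(t)\exp\big(-(1-C_1/t)\,\cE\big).
\]
This proves (iii)$\Rightarrow$(i), with $t_0=\max(1,C_1)$.

\subsection{\ldots and they are necessary}

Assume (ii), where we may take $t_0\ge0$. Then
\[
D_n(x)=\Pb(x)-\P[Z_n\ge x]
\]
is nonnegative on $[t_0,\infty)$. We test this positivity against real exponentials and then against oscillating ones.

\begin{proof}[Proof of \eqref{eq:S}]
For $\theta>0$,
\[
\e^{\theta^2/2}-\E[\e^{\theta Z_n}]=\int_\R\theta\e^{\theta x}D_n(x)\,dx .
\]
The part of the integral over $x<t_0$ is at most $\e^{\theta t_0}$ in absolute value. The remaining part, $L_n(\theta)$, is nonnegative and nondecreasing in $\theta$.

Suppose that $\K(\lambda_1)\ge\lambda_1^2/2$ for some $\lambda_1>0$. Taking $\theta=\lambda_1\sqrt n$ gives $L_n(\lambda_1\sqrt n)\le\e^{\lambda_1t_0\sqrt n}$. By monotonicity,
\[
\big|\e^{n\lambda^2/2}-\e^{n\K(\lambda)}\big|\le2\e^{\lambda_1t_0\sqrt n}\qquad\text{for }0<\lambda\le\lambda_1 .
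\]
The left-hand side grows exponentially in $n$ unless $\K(\lambda)=\lambda^2/2$. So this identity holds on $(0,\lambda_1]$, and on $\R$ by analyticity. This contradicts the boundedness of $X$. The same argument for $-X$ covers negative $\lambda_1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:D}]
We now know that $k=m-3\ge1$. Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(t_0,\infty)$. Let $\chi_1$ be a primitive of $\chi$. The first $m-1$ moments of $X$ and $G$ agree. Replacing the summands of $Z_n$ by Gaussian ones, one at a time, and using Taylor's formula, we get
\[
\int\chi D_n=\E[\chi_1(G)]-\E[\chi_1(Z_n)]\le Cn^{-(m-2)/2}.
\]
For $\xi\ge1$, the function $F_\xi(x)=\chi(x)^2\e^{\ii\xi x}$ satisfies $|F_\xi'|\le C\xi\chi$. Since $D_n\ge0$ on the support of $\chi$,
\begin{equation}\label{eq:osc}
\big|\E[F_\xi(G)]-\E[F_\xi(Z_n)]\big|=\Big|\int F_\xi'D_n\Big|\le C\xi\int\chi D_n\le C\xi\,n^{-(k+1)/2}.
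\end{equation}

Suppose that \eqref{eq:D} fails, so that $u^{2/k}\omega(u)\to0$ along a sequence $u\to\infty$. Along it, choose integers $n$ such that
\[
nu^{-2/k}\to\infty\qquad\text{and}\qquad n\,\omega(u)\to0,
\]
and take $\xi=u\sqrt n$. The right-hand side of \eqref{eq:osc} is $Cun^{-k/2}$, which tends to zero. By the Riemann--Lebesgue lemma, $\E[F_\xi(G)]\to0$. Thus $\E[F_\xi(Z_n)]\to0$.

On the other hand, $z=\E[\e^{\ii\xi Z_n}]$ satisfies $|z|^2=(1-\omega(u))^n\to1$. Therefore $\E[|\e^{\ii\xi Z_n}-z|^2]=1-|z|^2\to0$, and
\[
|\E[F_\xi(Z_n)]|=|z|\,\E[\chi(Z_n)^2]+o(1)\longrightarrow\E[\chi(G)^2]>0 .
\]
This contradiction proves \eqref{eq:D} and completes the proof of Theorem~\ref{th:exact}.
\end{proof}

\subsection{Link with strict sub-Gaussianity}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
We have $0<C_X<\infty$ in Theorem~\ref{th:constant}. This gives (1)$\Rightarrow$(2), because $T_X\le1$. It also gives (2)$\Rightarrow$(1), because $\Pb(t/\sigma)/\Pb(t/\sigma_\opt)\to0$ when $\sigma<\sigma_\opt$.

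Next, with obvious notation, $h_{X+\eta U}(\lambda)=h_X(\lambda)+\eta^2h_U(\eta\lambda)$. The variable $U$ satisfies \eqref{eq:S}, for instance by Proposition~\ref{prop:range} below. Under (1), the variable $X+\eta U$ thus satisfies \eqref{eq:S}. It has a density, so (3) follows from Theorem~\ref{th:exact}. Conversely, (3) gives $h_{X+\eta U}\le\sigma^2+\eta^2/3$, and we let $\eta\to0$.
\end{proof}

\section{On equal weights}\label{sec:equal}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
We use the normalization of Section~\ref{sec:proxy}, and may assume $\lambda_0>0$. The decay of $f$ implies $d=0$. It is enough to consider vectors $a$ that do at least as well as $\lfloor t^2/\lambda_0^2\rfloor$ equal positive weights. For such vectors, Lemmas~\ref{lem:lower} and~\ref{lem:upper} and identity \eqref{eq:tilt} give
\[
\cE\to0\qquad\text{and}\qquad R\ge c/t .
\]
Here and below, limits are taken as $t\to\infty$ and are uniform over these vectors.

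\smallskip
\textit{Step 1: the weights are nearly equal.} The only zeros of $A$ are $0$ and $\lambda_0$. We have $A''(0)=1-\sigma^2>0$ and $A''(\lambda_0)=-\lambda_0^2h''(\lambda_0)/2>0$. Hence $A(\lambda)\ge c\min(\lambda^2,(\lambda-\lambda_0)^2)$ on $\R$. Let $n$ now denote the number of indices with $\lambda_i>\lambda_0/2$, and list these indices first. Then
\[
\sum_{i\le n}(\lambda_i-\lambda_0)^2+\sum_{i>n}\lambda_i^2\to0 .
\]
Since $\sum_i\lambda_i^2=t^2$, it follows that $\bar\lambda=t/\sqrt n\to\lambda_0$.

We compare $S_a$ with $Z_n$. Put $\bar\lambda_i=\bar\lambda$ for $i\le n$ and $\bar\lambda_i=0$ for $i>n$, and let $\bar\cE,\bar R$ be the corresponding quantities in \eqref{eq:tilt}. Define
\[
y_i=\lambda_i-\bar\lambda_i,\qquad D=\sum_iy_i^2,\qquad\lambda_i(\theta)=\bar\lambda_i+\theta y_i\quad(0\le\theta\le1).
\]
The numbers $\lambda_i(\theta)$ tend uniformly to $\lambda_0$ for $i\le n$, and to $0$ for $i>n$. The equality $\sum_i\lambda_i^2=\sum_i\bar\lambda_i^2$ reads
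\begin{equation}\label{eq:linear}
\sum_{i\le n}y_i=-\frac{D}{2\bar\lambda}.
\end{equation}
Thus, for any $\mathcal C^2$ function $F$ with $F'(0)=0$,
\begin{equation}\label{eq:taylor}
\sum_i\big(F(\lambda_i)-F(\bar\lambda_i)\big)=-\frac{F'(\bar\lambda)}{2\bar\lambda}D+\sum_iy_i^2\int_0^1(1-\theta)F''(\lambda_i(\theta))\,d\theta .
\end{equation}
Take $F=A$. Since $A'(\bar\lambda)\to0$, we obtain $\cE-\bar\cE\ge cD$ for large $t$. In particular $D\to0$.

\smallskip
\textit{Step 2: $|R-\bar R|\le CD/t^2$.} Put $\phi_s(\lambda)=f_\lambda(\lambda s)$ and $P_s(\theta)=\prod_i\phi_s(\lambda_i(\theta))$. On $[-b,b]$, the function $\e^{\lambda x}$ agrees with its product by a smooth cutoff. So $f_\lambda$ is the convolution of $f$ with a rapidly decreasing function, and $|f_\lambda(u)|\le C|u|^{-\gamma}$ uniformly for $|\lambda|\le2\lambda_0$. Together with \eqref{eq:omega}, this shows that for fixed $s_0>0$ and $\lambda\in[\lambda_0/2,2\lambda_0]$,
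\[
|\phi_s(\lambda)|\le\e^{-cs^2}\quad(|s|\le s_0),\qquad|\phi_s(\lambda)|\le(2+|s|)^{-c}\quad(|s|>s_0).
\]
For large $n$, Fourier inversion therefore applies and gives
\[
R-\bar R=\frac1{2\pi}\int_\R\big(P_s(1)-P_s(0)\big)\frac{\e^{-\ii st^2}}{1+\ii s}\,ds .
\]

The function $\K$ is analytic in a complex neighborhood of $[-2\lambda_0,2\lambda_0]$. If $s_0$ is small and $|s|\le s_0$, then $\phi_s=\e^{F_s}$ on that interval, where $F_s(\lambda)=\K(\lambda(1+\ii s))-\K(\lambda)$. We have $F_s'(0)=0$ and $|F_s'|+|F_s''|\le C|s|$. By \eqref{eq:taylor},
\[
|P_s(1)-P_s(0)|\le C|s|D\,\e^{-cns^2}.
\]
The integral of this bound is $O(D/n)$.

For $|s|>s_0$ and $|\lambda|\le2\lambda_0$, we use $|\phi_s|\le1$, $\phi_s'(0)=0$ and $|\phi_s''|\le C(1+s^2)$. These imply $|\phi_s'(\lambda)|\le C(1+s^2)|\lambda|$. We have
\[
P_s'(0)=\phi_s'(\bar\lambda)\phi_s(\bar\lambda)^{n-1}\sum_{i\le n}y_i,
\]
to which \eqref{eq:linear} applies. Each term of $P_s''$ keeps at least $n-2$ undifferentiated factors with $i\le n$. Also, $(\sum_i|y_i\lambda_i(\theta)|)^2\le Dt^2$ by the Cauchy--Schwarz inequality. Hence
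\[
|P_s(1)-P_s(0)|\le|P_s'(0)|+\sup_\theta|P_s''(\theta)|\le CDt^2(1+s^2)^2(2+|s|)^{-c(n-2)}.
\]
The integral of this bound is $D$ times a quantity exponentially small in $n$. Since $n\sim t^2/\lambda_0^2$, Step 2 follows.

\smallskip
\textit{Step 3: conclusion.} By \eqref{eq:tilt} and the bound $R\ge c/t$,
\[
\frac{\P[Z_n\ge t]}{\P[S_a\ge t]}=\e^{\cE-\bar\cE}\,\frac{\bar R}{R}\ge\e^{cD}\Big(1-\frac{CD}{t}\Big).
\]
For large $t$, this exceeds one unless $D=0$. So $T_X(t)$ is the largest of the finitely many numbers $\P[Z_n\ge t]$ with $n\le2t^2/\lambda_0^2$, and every maximizing vector has the stated form.
\end{proof}

\section{Applications to standard distributions}\label{sec:examples}

\subsection{Bernoulli distribution}

Let $X\sim\mathrm{Ber}(\mu)$ with $\mu<\frac12$. The only maximizer of $h$ is $\lambda_0=2\ln\frac{1-\mu}{\mu}$, and $\sigma_\opt^2=(1-2\mu)/\lambda_0$ \citep{Schlemm,AMN}. Tilting by $\lambda_0$ gives the law $\mathrm{Ber}(1-\mu)$, so that $\K''(\lambda_0)=\mu(1-\mu)$. With $d=1$, Theorem~\ref{th:constant} gives the asymptotically sharp form of the Kearns--Saul tail bound:
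\[
\limsup_{t\to\infty}\frac{T_X(t)}{\Pb(t/\sigma_\opt)}=\frac1{\sigma_\opt}\sqrt{\frac{(1-\mu)^3}{\mu}} .
\]
For $\mu=\frac12$ the ratio tends to one. Since \eqref{eq:D} fails, it nevertheless exceeds one for arbitrarily large $t$.

\subsection{Uniform distribution and other laws of small range}

The following criterion for \eqref{eq:S} does not require symmetry. Its proof is a classical interpolation argument.

\begin{proposition}\label{prop:range}
If $\kappa_3=0$ and $|X-\mu|\le\sqrt3\,\sigma$, then \eqref{eq:S} holds.
\end{proposition}

\begin{proof}
Take $\mu=0$ and $\sigma=1$. Let $Y$ take the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Its first three moments are those of $X$. Let $P$ be the cubic that interpolates $\e^{\lambda x}$ at $\pm\sqrt3$ and, together with its derivative, at $0$. The interpolation error is $\lambda^4\e^{\lambda\xi}x^2(x^2-3)/24$ for some $\xi$, and is nonpositive for $|x|\le\sqrt3$. Hence
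\[
\E[\e^{\lambda X}]\le\E[P(X)]=\E[P(Y)]=\E[\e^{\lambda Y}].
\]
For $j\ge1$ we have $\E[Y^{2j}]=3^{j-1}\le(2j-1)!!$, with strict inequality for $j\ge3$. So $\E[\e^{\lambda Y}]<\e^{\lambda^2/2}$ for $\lambda\ne0$.
\end{proof}

Every such law with an absolutely continuous component has $T_X(t)=\Pb(t/\sigma)$ for large $t$. For the uniform law on $[-1,1]$, this gives the inequality conjectured by \citet[Remark 5]{HTW} beyond some absolute threshold. It does not give the threshold $1.04288\ldots$ that they propose.

\subsection{Mixtures of three Dirac masses}

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. A number $r$ is \textit{badly approximable} if $\inf_{j\ge1}j\|jr\|>0$. Quadratic irrationals have this property, while rationals and almost all real numbers do not.

\begin{proposition}\label{prop:three}
Let $X$ take exactly three values $x_1<x_2<x_3$ and satisfy \eqref{eq:S}. Then $T_X(t)=\Pb(t/\sigma)$ for all large $t$ if and only if $r=(x_3-x_2)/(x_2-x_1)$ is badly approximable.
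\end{proposition}

\begin{proof}
If $m\ge6$, then $X$ shares five moments with a Gaussian law, so it is the three-point Gauss quadrature of that law. In this case $r=1$, the law is a lattice law, and both properties fail.

Let $m=4$, and let $p_i$ be the mass at $x_i$. Then
\[
\omega(u)=4\sum_{i<j}p_ip_j\sin^2\frac{u(x_j-x_i)}2 .
\]
This lies between two constant multiples of $(\|s\|+\|rs\|)^2$, where $s=u(x_2-x_1)/2\pi$. So \eqref{eq:D} means that $\liminf_{s\to\infty}s(\|s\|+\|rs\|)>0$. Restricting to integers $s$ shows that $r$ is then badly approximable. The converse follows from $\|jr\|\le\|rs\|+r\|s\|$, where $j$ is the integer nearest to $s$.
\end{proof}

The asymmetric example of \citet{AMN} has atoms $-2,-\frac12,\frac54$. It is a lattice law, so it does not have property (i). For an example that does, take
\[
(x_1,x_2,x_3)=\Big(-\sqrt3,\ \frac{\sqrt3-2\sqrt2}{5},\ \sqrt2\Big),\qquad p_i=\frac{1+x_jx_l}{(x_i-x_j)(x_i-x_l)},
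\]
where $\{i,j,l\}=\{1,2,3\}$. The masses are approximately $0.145$, $0.587$ and $0.268$. By Lagrange interpolation, they sum to one and give mean zero and variance one. Expanding $\E[\prod_i(X-x_i)]=0$ gives
\[
\kappa_3=x_1+x_2+x_3+x_1x_2x_3=0 .
\]
So \eqref{eq:S} holds by Proposition~\ref{prop:range}, and $r=(1+4\sqrt6)/10$ is a quadratic irrational. Exact Gaussian tails thus require neither symmetry nor a density.

\subsection{Beta distribution}

\begin{proposition}\label{prop:beta}
Let $X\sim\mathrm{Beta}(\alpha,\beta)$. If $\alpha=\beta$, then $T_X(t)=\Pb(t/\sigma)$ for all large $t$. If $\alpha\ne\beta$, then $X$ satisfies the assumptions of Theorem~\ref{th:equal}, so that equal weights are extremal for all large $t$.
\end{proposition}

\begin{proof}
The characteristic function is $O(|u|^{-\min(\alpha,\beta)})$, so it remains to study $\Lambda$. As in \citet{MA}, we use Kummer's equation for the moment generating function. With $\theta=\alpha+\beta$, it reads
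\[
\K''=(\mu+\K')(1-\mu-\K')-\theta\K'/\lambda .
\]
Here we do not rescale $X$, and we put $A=\sigma_\opt^2\lambda^2/2-\K$ and $z=\mu+\sigma_\opt^2\lambda$. For $\lambda\ne0$, the equation becomes
\[
(wA')'=w\cdot\big((\theta+1)\sigma_\opt^2-z(1-z)\big),\qquad w(\lambda)=|\lambda|^\theta\exp\int_0^\lambda(2z-1-A') .
\]
The factor multiplying $w$ is a quadratic polynomial in $\lambda$, and $wA'$ vanishes at zero. By Rolle's theorem on each half-line, $A'$ has at most two nonzero roots, counted with multiplicity.

Each nonzero point of $\Lambda$ is a root of both $A$ and $A'$. There is a further root of $A'$ strictly between that point and the next root of $A$ towards the origin. Hence $\Lambda$ has at most one nonzero point $\lambda_0$, and such a point satisfies $A''(\lambda_0)\ne0$, that is, $h''(\lambda_0)<0$.

If $\alpha=\beta$, then $\Lambda$ is symmetric, so $\Lambda=\{0\}$ and Theorem~\ref{th:exact} applies. If $\alpha\neq\beta$, then $h'(0)=\kappa_3/3\ne0$, so $0\notin\Lambda$.
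\end{proof}

\appendix

\section{Technical results}\label{sec:appendix}

In this appendix, $\mu=0$, $\sigma=1$, conditions \eqref{eq:S} and \eqref{eq:D} hold, and $k=m-3$. Condition \eqref{eq:D} excludes lattice laws, so $\omega>0$ away from zero. Hence there is a $c_0>0$ with
\begin{equation}\label{eq:lower-omega}
\omega(u)\ge c_0\min\big(u^2,|u|^{-2/k}\big)\qquad\text{for all }u\neq0 .
\end{equation}

\subsection{A lemma on the peaks of the characteristic function}

Inserting \eqref{eq:lower-omega} pointwise in a Fourier integral would lose a logarithmic factor. We avoid this by a spacing argument, of the kind used for Diophantine sums: the peaks of $|f|$ are narrow and far apart.

\begin{lemma}\label{lem:peaks}
For all $N>0$ and $V\ge1$,
\[
\int_1^V\e^{-N\omega(u)}\,\frac{du}{u}\le C\,VN^{-k-1/2}.
\]
\end{lemma}

\begin{proof}
For $r>0$, put $U_r=\{u\in[1,V]:\omega(u)\le r\}$ and $\tau=(4r/c_0)^{1/2}$. The triangle inequality in $L^2$ gives
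\[
\sqrt{\omega(u-u')}\le\sqrt{\omega(u)}+\sqrt{\omega(u')} .
\]
Any $u,u'\in U_r$ thus satisfy $\omega(u-u')\le4r$. By \eqref{eq:lower-omega}, either $|u-u'|\le\tau$ or $|u-u'|\ge\tau^{-k}$. The same bound shows that every $u\in U_r$ is at least $\tau^{-k}$.

Consequently, $U_r$ meets each interval $[j\tau^{-k},(j+1)\tau^{-k})$ in a set of diameter at most $\tau$, and it meets it only if $1\le j\le V\tau^k$. It follows that
\[
\int_{U_r}\frac{du}u\le V\tau^k\cdot\tau\cdot\tau^{k}=CVr^{k+1/2}.
\]
Integrating this inequality against $N\e^{-Nr}\,dr$ over $(0,\infty)$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:BE}}\label{sec:proof-BE}

Put $\eta=(2\varepsilon)^{1/(m-2)}$. We may assume $\eta\le\frac12$, since otherwise the claim is trivial. Let $J=\{i:|\lambda_i|\le\eta\}$. Outside $J$ we have $q(\lambda_i)>2\varepsilon$, so that
\[
w=\sum_{i\in J}a_i^2\ge\tfrac12 .
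\]
Since $t\ge1$, we have $|a_i|\le|\lambda_i|$ for all $i$, and thus $|a_i|\le\eta$ for $i\in J$.

Let $g_\lambda(u)=\e^{-\ii u\K'(\lambda)}f_\lambda(u)$ and $g(s)=\prod_ig_{\lambda_i}(a_is)$. By Esseen's smoothing inequality \citep[Chapter V]{Petrov}, the supremum in the proposition is at most
\[
C\varepsilon+C\int_0^{1/\varepsilon}\big|g(s)-\e^{-s^2/2}\big|\,\frac{ds}s .
\]
We split this integral at $1/\eta$, which is less than $1/\varepsilon$.

\smallskip
\textit{The range $s\le1/\eta$.} We first show that, for all real $\lambda$ and $u$,
\begin{equation}\label{eq:one}
\big|g_\lambda(u)-\e^{-u^2/2}\big|\le Cu^2q(|\lambda|+|u|).
\end{equation}
Both $g_\lambda(u)$ and $\e^{-u^2/2}$ are $1+O(u^2)$, uniformly in $\lambda$. It is thus enough to treat small $|\lambda|+|u|$. In that case,
\[
g_\lambda(u)=\e^{-u^2/2}\exp\big(-A(\lambda+\ii u)+A(\lambda)+\ii uA'(\lambda)\big),
\]
and \eqref{eq:one} follows from $|A''(\zeta)|\le C|\zeta|^{m-2}$ for small complex $\zeta$.

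Now write $g(s)-\e^{-s^2/2}$ as a telescoping sum, replacing $g_{\lambda_i}(a_is)$ by $\e^{-a_i^2s^2/2}$ one factor at a time. For $j\in J$ we have $|a_js|\le1$. By \eqref{eq:omega} and \eqref{eq:lower-omega}, both versions of the $j$th factor then have modulus at most $\e^{-ca_j^2s^2}$. All other factors have modulus at most one. For every $i$, the squared weights in $J\setminus\{i\}$ add up to at least $w-\eta^2\ge\frac14$. Using \eqref{eq:one} and $|a_is|\le|\lambda_i|s$, we obtain
\[
\big|g(s)-\e^{-s^2/2}\big|\le C\e^{-cs^2}\sum_ia_i^2s^2\,q\big((1+s)\lambda_i\big)\le C\varepsilon\,s^2(1+s)^{m-2}\e^{-cs^2}.
\]
This range therefore contributes $O(\varepsilon)$.

\smallskip
\textit{The range $1/\eta\le s\le1/\varepsilon$.} For any fixed $c>0$,
\begin{equation}\label{eq:gauss-tail}
\int_{1/\eta}^\infty\e^{-cs^2}\,\frac{ds}s\le C\eta^{m-2}=2C\varepsilon,
\end{equation}
which takes care of the Gaussian term. To bound $|g|$, we reduce to equal weights by convexity, as in \citet{Haa} and \citet{Ball}. By \eqref{eq:omega} and Jensen's inequality,
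\[
|g(s)|\le\exp\Big(-c\sum_{i\in J}\omega(a_is)\Big)\le\sum_{i\in J}\frac{a_i^2}{w}\exp\Big(-\frac{cw\,\omega(a_is)}{a_i^2}\Big).
\]
Fix $i\in J$, and integrate the last exponential against $ds/s$. The part where $s\le1/|a_i|$ is $O(\varepsilon)$, by \eqref{eq:lower-omega} and \eqref{eq:gauss-tail}. If the remaining part is nonempty, substitute $u=|a_i|s$ and apply Lemma~\ref{lem:peaks} with $N=cw/a_i^2$ and $V=|a_i|/\varepsilon$. That part is at most
\[
\frac{C|a_i|^{2k+2}}{\varepsilon}\le\frac{C\eta^{2(m-2)}}{\varepsilon}=4C\varepsilon .
\]
Averaging over $i\in J$ with the weights $a_i^2/w$ completes the proof.\qed

\end{document}
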